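# The Price of a Missing Hessian: Optimal Compressed Gradient Methods for High-Dimensional Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quadratic problems, error compensation that uses the Hessian removes all accumulated compression errors. Since the Hessian is rarely available, it matters how much of it is needed to save communication. We answer this question for the dual decomposition architecture, where a coordinator broadcasts bits and can measure gradients only at points that the users decode from those bits and a shared random seed. Consider quadratics with dimension $d$ and condition number $\kappa$, and a root-mean-square accuracy $\tau\le(2\kappa)^{-3}$. We prove that with $(1-\alpha)d$ gradient measurements, the optimal number of broadcast bits is
$$\Theta\big((1+\alpha^{7/4}\sqrt\kappa)\,d\log(1/\tau)\big)$$
once $d$ is sufficiently large in terms of $\alpha$, $\kappa$ and $\tau$. The constants are absolute, and the lower bound allows any compressor, compensation rule and optimization method. Thus the full Hessian saves a factor of order $\sqrt\kappa$, while measuring half of it saves only a constant factor. For at most $d/2$ measurements, the lower bound already holds when $d\ge\max\{2,\sqrt\kappa\}$.

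## I. Introduction

Many networked systems are steered by prices. A coordinator broadcasts a price update, the users react, and the coordinator measures the resulting imbalance between supply and demand. This imbalance is the gradient of a dual function. The measurement requires no messages from the users, but the broadcast channel is often narrow, so the updates must be compressed [4].

Error compensation limits the damage by feeding past compression errors into later messages [2], [3]. Khirirat, Magnússon and Johansson [1] observed that the right feedback depends on curvature. On a quadratic with Hessian $H$ and step-size $\gamma$, they multiply the stored error by $I-\gamma H$. The compressed iterates then differ from exact gradient descent only through the latest error. They also tested diagonal and BFGS approximations of $H$, and proposed Hessian approximation as a direction for further work. Their comparison is between particular algorithms. It leaves open whether curvature is necessary for saving communication, and how much of it is enough.

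Later work does not settle this. Lin, Kostina and Hassibi [6] obtain exact compensation without a Hessian by evaluating gradients at points unknown to the receiver, which a price-based system cannot do. Adaptive quantizers preserve linear convergence [5], compression has been combined with acceleration [11], [12], and specific error feedback rules now have tight analyses [13]. The lower bounds in [7], [8] apply to arbitrary protocols, but they are of order $d\log(1/\tau)$ per node and do not contain the factor $\sqrt\kappa$. The bounds in [9], [10] multiply a compression factor by an iteration count, but they restrict the form of the messages and of the algorithm.

The goal of this paper is to determine the exchange rate between curvature information and communication. On a quadratic, each gradient measurement reveals one Hessian-vector product, so we count curvature information by the number of measurements. We first prove that every protocol with at most $d/2$ measurements needs $\Omega(\sqrt\kappa\,d\log(1/\tau))$ bits, whereas $O(d\log(1/\tau))$ bits suffice with the Hessian. We then find the whole tradeoff in high dimension. When a fraction $\alpha$ of the directions stays unmeasured, the optimal cost is of order $(1+\alpha^{7/4}\sqrt\kappa)\,d\log(1/\tau)$. All results concern quadratics and accuracies $\tau\le(2\kappa)^{-3}$.

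Our lower bounds use the conditional laws of Wishart and Wigner matrices under adaptive queries, which were used for query lower bounds in [14], [15]. The new step is to show that a measurement makes progress only to the extent that it aligns with a vector which the coordinator knows and the users do not. Such alignment costs bits. Our algorithm combines compensation as in [1] with a rotated sign compressor [16], acceleration under strong growth [17], and preconditioning by an approximate Hessian [18].

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projection onto a subspace $V$ is $P_V$. The letters $c$ and $C$ denote positive absolute constants that may change between lines.

## II. Motivation and Preliminary Results

### A. Full Gradient Communication

We consider the class $\mathcal F(d,\kappa)$ of objectives
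$$f(x)=\tfrac12x^THx-b^Tx,\qquad I\preceq H\preceq\kappa I,\qquad\|x^\star\|\le1, \tag{1}$$
where $x^\star=H^{-1}b$. Other strong convexity parameters and initial distances reduce to (1) by scaling.

The users hold the price $x$ and the coordinator observes $\nabla f(x)$. Suppose that compression leaves the price at $x$ when the coordinator wanted $x+e$. If $H$ is known, the coordinator can repair its measurement through
$$\nabla f(x+e)=\nabla f(x)+He. \tag{2}$$
This identity is the mechanism behind [1]. To find out whether anything can replace it, we allow arbitrary protocols.

**Definition 1.** In a *$(B,T)$-protocol*, the coordinator and the users share a random seed that is independent of $f$.

- At each step, the users either wait for the next bit or set a price. Their action and the price are determined by the seed, the step number and the bits received so far.
- Whenever a price $x$ is set, the coordinator measures $\nabla f(x)$ exactly.
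- Each bit is an arbitrary measurable function of the seed and all earlier measurements.

After at most $B$ bits and $T$ measurements, the users output a point $\hat x$ determined by the seed and the bits. The protocol has *accuracy $\tau$* if $\mathbb E\|\hat x-x^\star\|^2\le\tau^2$ for every $f\in\mathcal F(d,\kappa)$.

We denote by $B^\star(T)$ the smallest $B$ for which accuracy $\tau$ is attainable, and we assume throughout that $\tau\le(2\kappa)^{-3}$. Memory and computation are unlimited. In particular, the definition covers momentum, error feedback of any order, and quasi-Newton or sketched Hessians built from the measurements.

Two bounds are immediate. Take $H=I$ and $x^\star$ uniform in the unit ball. For some seed, the balls of radius $2\tau$ around the possible outputs cover three quarters of the unit ball. Hence, for $d\ge2$ and every $T$,
$$B^\star(T)\ge d\log_2\frac1{2\tau}-1\ge\frac d2\log_2\frac1\tau\ge d. \tag{3}$$
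Conversely, $d+1$ measurements determine $H$ and $b$. The coordinator can then send the point of a $\tau$-net that is closest to $x^\star$, so
$$B^\star(d+1)\le\lceil d\log_2(5/\tau)\rceil. \tag{4}$$
With the full Hessian, the cost is independent of $\kappa$.

### B. Gradient Compression

Our algorithm uses a rotated sign compressor, as in [16]. For $v\in\mathbb R^m$, draw a fresh uniformly random orthogonal matrix $O$ from the seed and put
$$Q(v)=\frac{\|v\|}{\mathbb E\|u\|_1}\,O^T\operatorname{sign}(Ov),$$
where $u$ is uniform on the unit sphere. Rotational symmetry and the bound $\mathbb E\|u\|_1\ge\sqrt{2m/\pi}$ give
$$\mathbb E\,Q(v)=v,\qquad\|Q(v)\|^2\le2\|v\|^2. \tag{5}$$
Only the $m$ signs need to be sent. Since $\nabla f$ is affine, the coordinator can apply the scale factor after measuring.

## III. The Limits of Hessian-Free Compression

We first show that no protocol comes close to (4) without learning most of the Hessian.

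**Theorem 1.** *Let $\kappa\ge1$, $\tau\le(2\kappa)^{-3}$, $d\ge\max\{2,\sqrt\kappa\}$ and $T\le d/2$. Then*
$$B^\star(T)\ge c\sqrt\kappa\,d\ln(1/\tau).$$

*Proof.* See Appendix B.

An accelerated method uses $O(\sqrt\kappa\ln(1/\tau))$ gradients. Theorem 1 says that it must pay $\Omega(d)$ bits for each of them on average. Running more iterations with coarser messages does not lower the order of the total, even if the number of iterations is raised to $d/2$.

The diagonal approximation suggested in [1] does not remove this barrier in the worst case.

**Corollary 1.** *Let $\tau\le(2\kappa)^{-3}$, let $d\ge\max\{20,2\sqrt\kappa\}$ be even, and let $T\le d/10$. Accuracy $\tau$ requires $c\sqrt\kappa\,d\ln(1/\tau)$ bits even if all parties know the diagonal of $H$.*

*Proof.* Given an instance $(H',b')$ of dimension $d/2$, put
$$O=\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix},\quad H=O\begin{pmatrix}H'&0\\0&(\kappa+1)I-H'\end{pmatrix}O^T,\quad b=O\begin{pmatrix}b'\\0\end{pmatrix}.$$
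This instance satisfies (1), and every diagonal entry of $H$ equals $(\kappa+1)/2$. After one measurement at the origin, each of its gradients can be computed from two gradients of the smaller instance. Since $2T+1\le d/4$, Theorem 1 applies in dimension $d/2$. ∎

## IV. Error Compensation with a Partial Hessian

We now let $T=\lfloor(1-\alpha)d\rfloor$ with $0<\alpha<1$, and determine how the cost falls from the bound in Theorem 1 to the bound (4).

### A. Algorithm and Convergence Guarantee

Suppose first that $\alpha\le1/4$, and put $m=\lceil2\alpha d\rceil$.

*Probing.* The parties rotate the coordinates by a uniformly random orthogonal matrix and split $x=(x_1,x_2)$ with $x_2\in\mathbb R^m$. The users set the price to zero and then to each of the first $d-m+1$ coordinate vectors. This costs no bits. It reveals $b$, the blocks $H_{11}$ and $H_{21}$, and the first diagonal entry $h$ of $H_{22}$.

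*Compensation.* By (2), every error in the first block can now be compensated exactly, so that block is not transmitted until the end. Eliminating it leaves the system $Sx_2^\star=\bar b$, where
$$S=H_{22}-H_{21}H_{11}^{-1}H_{12},\qquad\bar b=b_2-H_{21}H_{11}^{-1}b_1.$$
For any $v\in\mathbb R^m$, the coordinator obtains $SQ(v)$ with $m$ bits and one measurement.

*Iteration.* Suppose that the coordinator has a symmetric matrix $D$ and numbers $\delta\ge\lambda>0$ with
$$\|S-D\|\le\delta,\qquad S\succeq\lambda I. \tag{6}$$
Put $Y=D+2\delta I-S$ and $\eta=\frac1{36}\sqrt{\lambda/(6\delta)}$. Starting from $u^0=z^0=0$, it runs
$$\begin{aligned}
v^k&=(u^k+\eta z^k)/(1+\eta),\\
g^k&=Q\Big(Y\,Q\big((D+2\delta I)^{-1}(Sv^k-\bar b)\big)\Big),\\
u^{k+1}&=v^k-g^k/(108\delta),\\
z^{k+1}&=(1-\eta)z^k+\eta v^k-(2\eta/\lambda)g^k.
\end{aligned}\tag{7}$$
Each iteration uses two messages. The first gives the product with $Y$, and the second gives $Sg^k$. All iterates are linear combinations of the vectors $g^j$, so their products with $S$ are known exactly.

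The coordinator runs (7) with each of the choices
$$\begin{aligned}
&\text{(i)}\quad D=hI-H_{21}H_{11}^{-1}H_{12},&&\delta=C\kappa\sqrt\alpha,&&\lambda=\min\{\delta,c/\alpha\};\\
&\text{(ii)}\quad D=0,&&\delta=3s,&&\lambda=s/3,
\end{aligned}$$
where $s$ is the first diagonal entry of $S$. A run is skipped if $D+2\delta I$ is singular.

*Output.* The coordinator keeps the final iterate $u$ with the smaller residual $\|Su-\bar b\|$. It forms $(H_{11}^{-1}(b_1-H_{12}u),u)$, projects this point onto the unit ball, and broadcasts the nearest point of a $\tau/2$-net.

If $\alpha>1/4$, only the origin is probed, and (7) is run with $m=d$, $S=H$, $D=0$, $\delta=\kappa$ and $\lambda=1$.

**Theorem 2.** *Let $0<\alpha<1$, $\kappa\ge1$ and $\tau\le(2\kappa)^{-3}$. For $d\ge d_0(\alpha,\kappa,\tau)$, this protocol attains accuracy $\tau$ with at most $(1-\alpha)d$ measurements and at most*
$$d\log_2(5/\tau)+C\big(\alpha+\alpha^{7/4}\sqrt\kappa\big)\,d\ln(1/\tau)$$
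*bits.*

*Proof.* See Appendix C.

The exponent $7/4$ combines three effects. Messages shrink by a factor $\alpha$. The unmeasured block is within $O(\kappa\sqrt\alpha)$ of a multiple of the identity. Finally, unless $S$ is well conditioned, its smallest eigenvalue is at least of order $1/\alpha$. The last two effects reduce the effective condition number to $O(1+\alpha^{3/2}\kappa)$, and acceleration takes its square root.

### B. Limits of Partial Compensation: Lower Bound

The protocol probes blindly and only then optimizes. The next theorem shows that adaptive probing, or interleaving the two tasks, gains at most a constant factor.

**Theorem 3.** *Let $0<\alpha<1$, $\kappa\ge1$ and $\tau\le(2\kappa)^{-3}$. For $d\ge d_0(\alpha,\kappa,\tau)$,*
$$B^\star(\lfloor(1-\alpha)d\rfloor)\ge c\big(1+\alpha^{7/4}\sqrt\kappa\big)\,d\ln(1/\tau).$$

*Proof.* See Appendix D.

The Wishart instance used for Theorem 1 would give only the factor $\alpha^2\sqrt\kappa$. The instance behind Theorem 3 instead has two scales. Its small eigenvalues are attached to a random subspace of dimension about $\alpha d/16$, and its remaining eigenvalues are of constant order. The bound holds even if the coordinator is told this subspace, because it cannot afford to describe the subspace to the users.

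### C. Communication Complexity and Hessian Approximation

Theorems 2 and 3 match up to an absolute constant. Together with (3) and (4), they give the following picture in high dimension.

| Unmeasured fraction $\alpha$ | Optimal bits divided by $d\log(1/\tau)$ |
|---|---|
| bounded away from zero | $\Theta(\sqrt\kappa)$ |
| $\kappa^{-2/7}\le\alpha<1$ | $\Theta(\alpha^{7/4}\sqrt\kappa)$ |
| $\alpha\le\kappa^{-2/7}$, or $H$ known | $\Theta(1)$ |

A Hessian approximation learned from gradients can therefore match the worst-case communication of the exact Hessian only after all but a fraction $O(\kappa^{-2/7})$ of the directions have been measured. This does not contradict the good performance of cheap approximations on the data sets in [1]. It shows that a guarantee of such savings must use structure beyond the condition number.

## V. Conclusion

We determined, up to absolute constants, how many broadcast bits are needed to minimize high-dimensional quadratics with $(1-\alpha)d$ gradient measurements. Curvature information is worth a factor of order $\sqrt\kappa$ in communication, and no choice of compressor or compensation rule can substitute for it.

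The lower bounds also apply to general smooth strongly convex objectives, since that class contains the quadratics. The upper bound does not extend in this way. We have not quantified $d_0$ or optimized the constants, and the corresponding tradeoff for noisy measurements is not addressed here.

## Appendix A: Useful Lemmas

We use the Gaussian concentration, isoperimetric and Poincaré inequalities [20]. We also use the standard fact that, for $n\ge k$, the singular values of an $n\times k$ standard Gaussian matrix lie between $\sqrt n-\sqrt k-u$ and $\sqrt n+\sqrt k+u$. Each of these two bounds fails with probability at most $e^{-u^2/2}$.

Both lower bounds use a random instance $\mathcal I$, which consists of $(H,b)$ and possibly some side information. We fix the seed and bound from below the mean squared error on the event that the instance is admissible. The bounds are uniform in the seed, so they can be averaged over it. On inadmissible instances the protocol is extended arbitrarily within its budgets.

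Pad every run to exactly $B$ bits and $T$ measurements, and put
$$N=T+1,\qquad m=d-N,\qquad\Lambda=(B+2d)/m.$$
By (3), $\Lambda\le3B/m$. Let $x^1,\dots,x^T$ be the prices and let $x^N=\hat x$. Gram–Schmidt gives orthonormal vectors $q_1,\dots,q_N$ with
$$x^t\in U_t:=\operatorname{span}(q_1,\dots,q_t).$$
If $x^t\in U_{t-1}$, we choose $q_t$ by a fixed rule.

Let $\mathcal F_t$ be generated by $b$, the side information and $Hq_1,\dots,Hq_t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. We need only two properties of the protocol:

- $q_{t+1}$ is $\mathcal F_t$-measurable;
- the sequence $(q_1,\dots,q_N)$ takes at most $2^B$ values.

**Lemma 1 (alignment costs bits).** *Suppose that the law of $\mathcal I$ is invariant under orthogonal maps of $\mathbb R^d$. For $0\le t<N$, let the subspace $V_t\subseteq U_t^\perp$ be a function of $(q_1,\dots,q_t,\mathcal I)$ that commutes with orthogonal maps applied to all its arguments. Put $\chi_t=\|P_{V_t}q_{t+1}\|^2$.*

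*a) If $\dim V_t\le1$ for all $t$, then $\sum_t\chi_t\le4\Lambda$ with probability at least $1-e^{-d}$.*

*b) If $\dim V_t\le m/8$ for all $t$, then $\#\{t:\chi_t>1/2\}\le16\Lambda$ with probability at least $1-e^{-d}$.*

*Proof.* First fix a deterministic sequence $(q_t)$. Apply to $\mathcal I$ a uniformly random orthogonal map that fixes $q_1,\dots,q_t$. This preserves the law of $\mathcal I$ and the values of $\chi_0,\dots,\chi_{t-1}$, and it rotates $V_t$ uniformly within $U_t^\perp$. Given those values and $j=\dim V_t$, the variable $\chi_t$ is therefore distributed as $A/(A+A')$. Here $A$ and $A'$ are independent chi-square variables with $j$ and $d-t-j$ degrees of freedom.

In case a), this law is stochastically dominated by $\mathrm{Beta}(1,(d-t-1)/2)$. Its tail at $x$ is thus at most $(1-x)^{m/2}\le e^{-mx/2}$. Put $\zeta_t=m\chi_t/2$.

In case b),
$$\mathbb P(A>A')\le\mathbb Ee^{(A-A')/4}=2^{j/2}(3/2)^{-(d-t-j)/2}\le e^{-m/8}.$$
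Put $\zeta_t=(m/8)\mathbf 1\{\chi_t>1/2\}$.

In both cases the conditional tail of $\zeta_t$ at $x$ is at most $e^{-x}$, so the conditional mean of $e^{\zeta_t/2}$ is at most $2$. Hence
$$\mathbb P\Big(\sum_t\zeta_t>2(B+2d)\Big)\le2^Ne^{-B-2d}\le2^{-B}e^{-d}.$$
A union bound over the possible sequences completes the proof. ∎

**Lemma 2.** *Let $\Sigma\succeq0$ be a fixed $d\times d$ matrix, and let $V$ be a uniformly random $d\times k$ matrix with orthonormal columns. With probability at least $1-2e^{-k}$,*
$$\Big\|V^T\Sigma V-\frac{\operatorname{tr}\Sigma}dI\Big\|\le\frac Cd\big(\sqrt k\,\|\Sigma\|_F+k\|\Sigma\|\big).$$

*Proof.* Put $\Sigma_0=\Sigma-(\operatorname{tr}\Sigma/d)I$, let $g$ be standard Gaussian, and let $u=g/\|g\|$. Then $d\,u^T\Sigma_0u=\mathbb E[g^T\Sigma_0g\mid u]$. By Jensen's inequality, the moment generating function bound for Gaussian quadratic forms also holds for $d\,u^T\Sigma_0u$. Thus $d\,|u^T\Sigma_0u|\le C(\sqrt k\|\Sigma\|_F+k\|\Sigma\|)$ except with probability $2e^{-4k}$. Apply this to $u=Vx$ for all $x$ in a $1/4$-net of the unit sphere with at most $9^k$ points. The spectral norm is at most twice the maximum over the net. ∎

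**Lemma 3.** *If $g\sim\mathcal N(0,I_\ell)$ with $\ell\ge5$, then $\mathbb E\|u+\sigma g\|^{-2}\le(\|u\|^2+(\ell-4)\sigma^2)^{-1}$.*

*Proof.* We may take $\sigma=1$. Then $\|u+g\|^2$ is chi-square with $\ell+2j$ degrees of freedom, where $j$ is Poisson with mean $\|u\|^2/2$. The expectation in question equals $A=\mathbb E(\ell-2+2j)^{-1}$. The Poisson shift identity gives $\|u\|^2A=\mathbb E[2j/(\ell-4+2j)]$. Also $(\ell-4)A\le\mathbb E[(\ell-4)/(\ell-4+2j)]$. Adding the two relations proves the claim. ∎

## Appendix B: Proof of Theorem 1

By (3), we may assume that $\varepsilon:=117/\sqrt\kappa\le1/2$. Then $d\ge234$ and $m\ge d/3$. Put $k=\lceil33d/\sqrt\kappa\rceil$ and $n=d+k\le2d$.

Let $H=XX^T$, where $X$ is a $d\times n$ standard Gaussian matrix. Let $b$ be independent of $X$ and uniform on the sphere of radius $9n/\kappa$. We have $\|X\|\le3\sqrt n$ except with probability $e^{-n/2}$. By [19, Proposition A.3], the smallest singular value of $X$ is at least $(k+1)/(2e\sqrt n)$ except with probability $2^{-k-1}$. Outside these two events,
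$$(9n/\kappa)I\preceq H\preceq9nI,\qquad\|x^\star\|\le1,$$
so a fixed multiple of $f$ satisfies (1).

Let $r_t\in U_t^\perp$ be the residual $b-Hx$ at the minimizer $x$ of $f$ over $U_t$. Let $S_t$ be the Schur complement of $H$ on $U_t^\perp$, and write $q=q_{t+1}$. Gaussian elimination gives
$$r_{t+1}=r_t-\frac{\langle q,r_t\rangle}{q^TS_tq}\,S_tq.$$

Given $\mathcal F_t$, the matrix $S_t$ is standard Wishart with dimension $d-t$ and $n-t$ degrees of freedom. As in [14], this follows by induction from rotational invariance and the Bartlett decomposition. That decomposition states that $S_tq=aq+\sqrt a\,g$, where $a$ is chi-square with $n-t$ degrees of freedom and $g$ is standard Gaussian in $U_{t+1}^\perp$. Moreover, $a$, $g$ and the Wishart matrix $S_{t+1}$ are independent. Hence
$$r_{t+1}=P_{U_{t+1}^\perp}r_t-\langle q,r_t\rangle\,g/\sqrt a.$$

Put $\chi_t=\langle q,r_t\rangle^2/\|r_t\|^2$. Lemma 3, followed by Jensen's inequality in $a$, yields
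$$\mathbb E_t\frac{\|r_t\|^2}{\|r_{t+1}\|^2}\le\mathbb E_t\frac1{1-\chi_t+\chi_t(d-t-5)/a}\le\frac1{1-\chi_t\frac{k+5}{n-t}}\le e^{2\varepsilon\chi_t}.$$
The last step uses $k+5\le39d/\sqrt\kappa$ and $n-t\ge d/3$. Thus $\|r_t\|^{-2}\exp(-2\varepsilon\sum_{s<t}\chi_s)$ is a supermartingale that starts at $\|b\|^{-2}$.

We now apply Markov's inequality, and Lemma 1a) with $V_t=\operatorname{span}(r_t)$. With probability at least $1/2$, the instance is admissible and
$$\|r_N\|^2\ge\tfrac14\|b\|^2e^{-8\varepsilon\Lambda}.$$
Since $\hat x\in U_N$,
$$\|H\|\,\|\hat x-x^\star\|^2\ge2(f(\hat x)-f(x^\star))\ge r_N^TH^{-1}r_N\ge\|r_N\|^2/\|H\|.$$
It follows that $\tau^2\ge e^{-8\varepsilon\Lambda}/(8\kappa^2)$. As $8\kappa^2\tau\le1$, we obtain $8\varepsilon\Lambda\ge\ln(1/\tau)$. The bound $\Lambda\le9B/d$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

In this appendix, $m$ is the block size from Section IV-A.

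### A. Convergence of (7)

Assume (6). Then $\delta I\preceq Y\preceq3\delta I$. The matrix
$$A=Y(S+Y)^{-1}S=(Y^{-1}+S^{-1})^{-1}$$
is symmetric, with spectrum in $[\lambda/2,3\delta]$. Put $F(v)=\frac12(v-x_2^\star)^TA(v-x_2^\star)$. Its gradient is $Yr$, where $r=(D+2\delta I)^{-1}(Sv-\bar b)$.

We drop the index $k$ and condition on the past. By (5),
$$\mathbb Eg=\nabla F(v),\qquad\|g\|^2\le36\delta^2\|r\|^2\le36\|\nabla F(v)\|^2.$$
This is the strong growth condition of [17], and we include the short convergence argument. Smoothness gives
$$\mathbb EF(u^+)\le F(v)-\frac{\|\nabla F(v)\|^2}{216\delta}.$$
With $\bar z=(1-\eta)z+\eta v$, we also have
$$\frac\lambda4\mathbb E\|z^+-x_2^\star\|^2\le\frac\lambda4\|\bar z-x_2^\star\|^2-\eta\langle\nabla F(v),\bar z-x_2^\star\rangle+\frac{\|\nabla F(v)\|^2}{216\delta}.$$
Since $\eta(z-v)=v-u$, the middle term equals
$$(1-\eta)\langle\nabla F(v),u-v\rangle+\eta\langle\nabla F(v),x_2^\star-v\rangle.$$
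By strong convexity, this is at most $(1-\eta)F(u)-F(v)-\eta\frac\lambda4\|v-x_2^\star\|^2$.

Add the two inequalities and use convexity of the squared norm. The function $F(u)+\frac\lambda4\|z-x_2^\star\|^2$ then contracts in expectation by the factor $1-\eta$. Therefore
$$\mathbb E\|u^k-x_2^\star\|^2\le7(\delta/\lambda)(1-\eta)^k. \tag{8}$$

### B. Validity of the Parameters

For $\alpha>1/4$, condition (6) is immediate. Let $\alpha\le1/4$, and apply Lemma 2 to $H$ and to $H^{-1}$. Both conclusions hold except with probability $4e^{-m}$.

The first application places the spectrum of $H_{22}$ in an interval of length $C\kappa\sqrt\alpha$. This interval contains $h$, so $\|S-D\|\le\delta$ in choice (i).

For the second, put $\sigma=\operatorname{tr}(H^{-1})/d$. We have $S^{-1}=(H^{-1})_{22}$, $\|H^{-1}\|\le1$ and $\|H^{-1}\|_F^2\le d\sigma$. Hence, for an absolute constant $C_1$,
$$\|S^{-1}-\sigma I\|\le C(\sqrt{\alpha\sigma}+\alpha)\le\sigma/4+C_1\alpha.$$
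If $\sigma\le4C_1\alpha$, then $S\succeq I/(6C_1\alpha)$, and choice (i) satisfies (6). Otherwise $S$ has condition number at most $3$, and choice (ii) satisfies (6).

### C. Accuracy and Cost

In every case, $\delta/\lambda\le C(1+\alpha^{3/2}\kappa)$ and $m\le4\alpha d$. Since $I\preceq S\preceq\kappa I$, selecting by the residual increases the error by at most a factor $\kappa$. Recovering the first block increases it by at most a factor $1+\kappa$.

By (8) and $\tau\le(2\kappa)^{-3}$, it therefore takes
$$k\le C(1+\alpha^{3/4}\sqrt\kappa)\ln(1/\tau)$$
iterations to make the mean squared error at most $\tau^2/8$ outside the exceptional event. After projection onto the unit ball, the exceptional event contributes at most $16e^{-m}\le\tau^2/8$ for large $d$. Rounding to the net adds at most $\tau/2$ to the root-mean-square error, so the accuracy is $\tau$.

The protocol sends at most $4km+\lceil d\log_2(5/\tau)\rceil$ bits. It takes at most $d-m+2+4k$ measurements, which is at most $(1-\alpha)d$ for large $d$. ∎

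## Appendix D: Proof of Theorem 3

We fix $\alpha,\kappa,\tau$ and let $d\to\infty$, so that $m/d\to\alpha$. The terms $O(\cdot)$ and $o(1)$ may depend on these three parameters, but not on $t$ or on the protocol. Matrix error terms are in spectral norm. An event is *overwhelming* if it fails with probability $e^{-\Omega(d)}$.

Put
$$\varepsilon=\frac{1000}{\alpha^{3/4}\sqrt\kappa},\qquad\nu=\frac{\sqrt\alpha\,\varepsilon^2}{32},\qquad\theta=\frac{\sqrt\alpha}{36}.$$
These choices give $\theta^2\nu\ge24/\kappa$. By (3), it suffices to prove $B\ge c(m/\varepsilon)\ln(1/\tau)$ when $\varepsilon\le1/8$. We may also assume that $B=O(d)$, since otherwise there is nothing to prove. Then $\Lambda=O(1)$.

### A. The Hard Instance

Put $M=\lfloor m/16\rfloor$ and $\varphi=M/d$. Let $E$ be the range of a $d\times M$ standard Gaussian matrix $Z$, which is the side information. Define $a>0$, $\omega$ and $K$ by
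$$\frac\varphi{a^2}+\frac{1-\varphi}{400}=1-\varepsilon,\qquad\omega=\frac\varphi a+\frac{1-\varphi}{20},\qquad K=\omega I+aP_E+20P_{E^\perp}.$$
Then $\sqrt\varphi\le a\le\sqrt{2\varphi}$ and $\omega\le0.3$.

Let $G$ be an independent GOE matrix, with off-diagonal variance $1/d$ and diagonal variance $2/d$. Let $\tilde b$ be independent and uniform on the sphere of radius $\theta\nu$. The instance is
$$J=K+G,\qquad\Theta=\theta P_E+P_{E^\perp},\qquad H=\Theta J\Theta,\qquad b=\Theta\tilde b.$$
Its law is orthogonally invariant.

We claim that the event
$$\mathcal S=\{\|G\|<3,\ \nu I\prec J\prec24I\}$$
is overwhelming. Only the lower bound on $J$ needs an argument. For $s<\omega+a$, put
$$\psi(s)=s-\frac1d\operatorname{tr}(K-sI)^{-1}.$$
This function is concave, with $\psi(\omega)=0$ and $\psi'(\omega)=\varepsilon$.

The Sudakov–Fernique inequality [21] states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. On the unit sphere, the increment variances of $x^TGx$ are at most those of $2\langle g,x\rangle$ with $g\sim\mathcal N(0,I/d)$. Completing the square gives
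$$\mathbb E\lambda_{\min}(J)\ge\mathbb E\min_{\|x\|=1}\big(x^TKx+2\langle g,x\rangle\big)\ge\psi(s).$$
At $s=\omega+a\varepsilon/2$,
$$\psi(s)\ge\frac{a\varepsilon}2\Big(1-\frac{1-\varepsilon}{1-\varepsilon/2}\Big)\ge\frac{a\varepsilon^2}4\ge2\nu-o(1).$$
Gaussian concentration now proves the claim. On $\mathcal S$ we have $(24/\kappa)I\preceq H\preceq24I$ and $\|x^\star\|\le1$, so a fixed multiple of $f$ satisfies (1).

Choose a smooth function $h:\mathbb R\to[1/25,2/\nu]$ with bounded derivative and with $h(x)=1/x$ on $[\nu,24]$. Put $R=h(J)$ and $u=R\tilde b$. The map $J\mapsto R$ is $O(1)$-Lipschitz in Frobenius norm. On $\mathcal S$, we have $R=J^{-1}$ and $u=\Theta x^\star$.

### B. The Effect of One Measurement

Let $w_1,\dots,w_N$ be the Gram–Schmidt basis of $\Theta q_1,\dots,\Theta q_N$. Let $\Pi_t$ be the projection onto
$$(\Theta U_t)^\perp=\Theta^{-1}U_t^\perp.$$
The field $\mathcal F_t$ is generated by $Z$, $\tilde b$ and $Gw_1,\dots,Gw_t$. Put $\Gamma_t=\Pi_tG\Pi_t$ and $J_t=J-\Gamma_t$.

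The matrix $J_t$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the matrix $\Gamma_t$ is distributed as $\Pi_tG'\Pi_t$ for a fresh GOE matrix $G'$. This follows by induction from rotational invariance and the independence of the entries, as in [15]. Define
$$y_t=\Pi_t\mathbb E_tu,\qquad\omega_t=\tfrac1d\mathbb E_t\operatorname{tr}(\Pi_tR),$$
$$p_t=\tfrac1d\|\Pi_t(\mathbb E_tR)\Pi_t\|_F^2,\qquad X_t=\tfrac1d\mathbb E_t\|\Pi_tR\Pi_t\|_F^2.$$
The vector $y_t$ is the part of the coordinator's best estimate that the prices have not yet reached. We will show that it shrinks slowly.

**Lemma 4.** *Let $0\le t<N$. On the event $\mathbb P_t(\mathcal S^c)\le e^{-\sqrt d}$,*

*a) $(J_t-\omega_t\Pi_t)\,\mathbb E_tR=I+O(1/d)$;*

*b) $(1-p_t)(1+X_t)=1+O(1/d)$;*

*c) $\mathbb E_t\|y_{t+1}\|^2\ge\|y_t\|^2-(1-p_t+o(1))\langle w_{t+1},y_t\rangle^2-O(d^{-3/2})$.*

*Proof.* We write $\Pi=\Pi_t$, $\Gamma=\Gamma_t$ and $\bar R=\mathbb E_tR$. On the stated event, $\|J_t\|=O(1)$, because $\|J\|\le24$ and $\|\Gamma\|\le3$ hold together with positive conditional probability.

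On the open set $\mathcal S$ we have $JR=I$ and $\mathrm dR=-R\,\mathrm dJ\,R$. Off $\mathcal S$, all terms below have conditional second moments that are polynomial in $d$. Using these two identities everywhere therefore changes each expectation by less than any fixed power of $1/d$.

We use two further facts. First, if $A$ is $\mathcal F_t$-measurable with $\|A\|=O(1)$, the Poincaré inequality gives
$$\operatorname{Var}_t\big(\operatorname{tr}(AR)/d\big)=O(d^{-2}). \tag{9}$$
Second, an independent copy $\tilde\Gamma$ of $\Gamma$ satisfies, for any fixed $A$,
$$\mathbb E[\tilde\Gamma A\tilde\Gamma]=\tfrac1d\big(\operatorname{tr}(\Pi A)\Pi+\Pi A^T\Pi\big). \tag{10}$$

*a)* Gaussian integration by parts, together with (9) and (10), gives
$$\mathbb E_t[\Gamma R]=-\mathbb E_t[\tilde\Gamma R\tilde\Gamma R]=-\omega_t\Pi\bar R+O(1/d).$$
Substituting this into $(J_t+\Gamma)R=I$ proves a), which is a conditional form of Pastur's equation [22].

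*b)* Put $Y=\Pi R\Pi$ and $P=\mathbb E_tY$. Multiply a) on the left by $R$ and compress by $\Pi$. This gives
$$Y=P-Y(\Gamma+\omega_t\Pi)P+O(1/d).$$
Multiplying by $Y$ and taking normalized traces, we obtain
$$X_t=p_t-\tfrac1d\mathbb E_t\operatorname{tr}(PY^2\Gamma)-\tfrac{\omega_t}d\mathbb E_t\operatorname{tr}(PY^2)+O(1/d).$$
Since $\mathrm dY=-Y\,\mathrm d\Gamma\,Y$, integration by parts and (10) give
$$-\frac1d\mathbb E_t\operatorname{tr}(PY^2\Gamma)=\mathbb E_t\Big[\frac{\operatorname{tr}(PY)}d\,\frac{\operatorname{tr}Y^2}d+\frac{\operatorname{tr}(PY^2)}d\,\frac{\operatorname{tr}Y}d\Big]+O(1/d).$$
By (9), we may replace $\operatorname{tr}(PY)/d$ by $p_t$ and $\operatorname{tr}Y/d$ by $\omega_t$. The terms containing $\omega_t$ cancel. What remains is $X_t=p_t+p_tX_t+O(1/d)$, which is b).

*c)* Put $w=w_{t+1}$, $\Pi'=\Pi_{t+1}$, $\xi=\langle w,y_t\rangle$ and $\Delta=\mathbb E_{t+1}u-\mathbb E_tu$. Then
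$$\mathbb E_t\|y_{t+1}\|^2=\|y_t\|^2-\xi^2+\mathbb E_t\|\Pi'\Delta\|^2.$$
The vector $g=\Pi'\Gamma w$ is $\mathcal F_{t+1}$-measurable and has conditional law $\mathcal N(0,\Pi'/d)$ given $\mathcal F_t$. Put $P'=\Pi'\bar R\Pi'$ and $p'=\|P'\|_F^2/d$. Then $p'=p_t+O(1/d)$ and $\mathbb E_t\|P'g\|^2=p'$.

The derivative of $u$ with respect to $g$ in direction $e$ is $-R(ew^T+we^T)u$. Integration by parts and (9) give
$$\begin{aligned}\mathbb E_t\langle\Delta,P'g\rangle=\mathbb E_t\langle u,P'g\rangle&=-\tfrac1d\mathbb E_t\big[\langle w,u\rangle\operatorname{tr}(P'R)+\langle u,P'Rw\rangle\big]\\&=-\xi p'+O(1/d).\end{aligned}$$
Expanding $\mathbb E_t\|\Pi'\Delta+\xi P'g\|^2\ge0$ now yields
$$\mathbb E_t\|\Pi'\Delta\|^2\ge p'\xi^2-O(|\xi|/d).$$
Finally, $|\xi|/d\le d^{-1/2}\xi^2+d^{-3/2}$. ∎

Part c) says that a measurement removes the component of $y_t$ along $w_{t+1}$, but a fraction $p_t$ of its squared length reappears in new directions. We next show that $p_t$ stays close to one.

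### C. The Hard Subspace Remains Unmeasured

*Step 1: the size of $R$.* Apply Lemma 4 at $t=0$, where $J_0=K$ and $\Pi_0=I$. By a), the matrix $K-\omega_0I$ is positive definite and
$$\mathbb E_0R=(K-\omega_0I)^{-1}+O(1/d).$$
Taking traces gives $\psi(\omega_0)=O(1/d)$. Concavity gives $\psi(\omega_0)\le\varepsilon(\omega_0-\omega)$, so $\omega_0\ge\omega-O(1/d)$. Consequently $p_0\ge1-\varepsilon-o(1)$, and b) gives $X_0\ge1/\varepsilon-1-o(1)$. By Gaussian concentration, the event
$$\|R\|_F^2\ge d/(2\varepsilon) \tag{11}$$
is overwhelming.

*Step 2: the position of $E$.* Fix one of the possible sequences $(q_t)$, and let the columns of $V$ be an orthonormal basis of $U_N^\perp$. The matrix $V^TZ$ is an $m\times M$ standard Gaussian matrix. With probability at least $1/2$, all its singular values exceed $\sqrt m/2$. By Gaussian isoperimetry, it lies within Frobenius distance $\sqrt{2(B+d)}$ of such a matrix, except with probability $e^{-B-d}$.

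A union bound makes this statement overwhelming for the sequence that the protocol actually uses. By Mirsky's inequality for singular values, at most $32(B+d)/m=O(1)$ singular values of $V^TZ$ are then below $\sqrt m/4$. The event $\|Z\|\le2\sqrt d$ is also overwhelming.

Hence $E$ has a subspace $E'$ of codimension $O(1)$ with the following property. Every unit vector $e\in E'$ equals $P_Ez$ for some $z\in U_N^\perp$ with $\|z\|\le8\sqrt{d/m}$. For $x\in U_N$, the relation $\langle z,x\rangle=0$ gives
$$|\langle e,\Theta x\rangle|=\theta\,|\langle z,P_{E^\perp}x\rangle|\le8\theta\sqrt{d/m}\,\|\Theta x\|\le\tfrac14\|\Theta x\|.$$
Thus $\|(I-\Pi_N)P_{E'}\|\le1/4$.

*Step 3: the unmeasured part of $R$.* On $\mathcal S$ we have $KR=I-GR$. Together with (11), this gives
$$\|P_{E^\perp}R\|_F\le\frac{\sqrt d+3\|R\|_F}{20}\le\frac15\|R\|_F.$$
By Step 2,
$$\|(I-\Pi_N)R\|_F\le\big(\tfrac14+\tfrac15\big)\|R\|_F+O(1)\le\tfrac12\|R\|_F.$$
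On an overwhelming event $\mathcal G\subseteq\mathcal S$, we therefore have, for all $t\le N$,
$$\|\Pi_tR\Pi_t\|_F^2\ge\|\Pi_NR\Pi_N\|_F^2\ge\|R\|_F^2-2\|(I-\Pi_N)R\|_F^2\ge\frac d{4\varepsilon}.$$

By Markov's inequality, the event $\Omega_t=\{\mathbb P_t(\mathcal G^c)\le e^{-\sqrt d}\}$ is overwhelming. On $\Omega_t$, we have $X_t\ge(1-o(1))/(4\varepsilon)$, so Lemma 4b) gives $1-p_t\le4\varepsilon/(1+4\varepsilon)+o(1)$.

Put $\beta_t=\langle w_{t+1},y_t\rangle^2/\|y_t\|^2$, with $\beta_t=0$ if $y_t=0$. For large $d$, Lemma 4c) and $4\varepsilon\le1/2$ give
$$\mathbb E_t\|y_{t+1}\|^2\ge e^{-8\varepsilon\beta_t}\|y_t\|^2-O(d^{-3/2})\qquad\text{on }\Omega_t. \tag{12}$$

### D. Charging Progress to Bits

Write $q=q_{t+1}$. The vector $\Theta y_t$ lies in $U_t^\perp$ and has norm at most $\|y_t\|$. Let $\chi_t$ and $\chi_t'$ be the squared lengths of the projections of $q$ onto $\operatorname{span}(\Theta y_t)$ and onto $P_{U_t^\perp}E$, respectively.

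Both subspaces satisfy the symmetry hypothesis of Lemma 1. For the first, this follows from the formula
$$y_t=\Pi_t\,\mathbb E_{G'}\big[h(J_t+\Pi_tG'\Pi_t)\big]\tilde b,$$
which defines $y_t$ for every orthonormal tuple $(q_1,\dots,q_t)$.

Since $w_{t+1}=\Pi_t\Theta q/\|\Pi_t\Theta q\|$, we have $\beta_t\le\chi_t/\|\Pi_t\Theta q\|^2$. Let $q^\circ$ be the component of $q$ orthogonal to $P_{U_t^\perp}E$. It is orthogonal to both $U_t$ and $E$, so $\Theta q^\circ=q^\circ=\Pi_tq^\circ$. Hence $\langle q^\circ,\Pi_t\Theta q\rangle=\|q^\circ\|^2$, which implies
$$\|\Pi_t\Theta q\|^2\ge\|q^\circ\|^2=1-\chi_t'.$$
It follows that $\beta_t\le2\chi_t+\mathbf 1\{\chi_t'>1/2\}$. By Lemma 1, the event
$$\sum_{t<N}\beta_t\le24\Lambda \tag{13}$$
is overwhelming.

### E. Completion of the Proof

Each $\beta_t$ is $\mathcal F_t$-measurable. Stop the process
$$\|y_t\|^2\exp\Big(8\varepsilon\sum_{s<t}\beta_s\Big)$$
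at the first $t<N$ with $\sum_{s\le t}\beta_s>24\Lambda$, or at $N$ if there is no such $t$. Up to this time the exponential factor is at most $e^{192\varepsilon\Lambda}=O(1)$, and $\|y_t\|=O(1)$ always.

Sum (12) over the at most $d$ steps. The error terms and the complements of the events $\Omega_t$ contribute $o(1)$ in total. By (13), stopping before time $N$ also contributes $o(1)$. Since $\|y_0\|\ge\|\tilde b\|/25\ge1/(2\kappa)$, we conclude that
$$\mathbb E\|y_N\|^2\ge\frac{e^{-192\varepsilon\Lambda}}{4\kappa^2}-o(1).$$

On the other hand, $\Pi_N\Theta\hat x=0$ and $\|\Theta\|\le1$. Thus $\|\Pi_Nu\|\le\|\hat x-x^\star\|$ on $\mathcal S$, and Jensen's inequality gives
$$\mathbb E\|y_N\|^2\le\mathbb E\|\Pi_Nu\|^2\le\tau^2+o(1).$$
For large $d$, these two bounds imply $e^{-192\varepsilon\Lambda}\le8\kappa^2\tau^2\le\tau$. Using $\Lambda\le3B/m$, we obtain
$$B\ge\frac m{576\,\varepsilon}\ln\frac1\tau\ge c\,\alpha^{7/4}\sqrt\kappa\;d\ln\frac1\tau.$$
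Together with (3), this proves the theorem. ∎
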